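# Spectral Galerkin Methods Without Coercivity: A Two-Parameter Index Theorem and Robust Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Galerkin approximation, by polynomials of total degree $n$, of the solution of $A(s)x(s)=b(s)$, where the real matrix $A(s)$ is analytic and nonsingular on a cube with a positive product weight. For two parameters we define a winding number $\nu(A)$ and prove that it decides the behavior of the method on an open and dense set of matrix functions. If $\nu=0$, the method is quasi-optimal. If $\nu\ne0$, the smallest singular value of the Galerkin matrix decays exponentially in $n$, and exactly $|\nu|$ additional equations are needed to restore stability. For any number $d\ge2$ of uniformly distributed parameters, we exhibit an open set of $6\times6$ affine problems with constant right hand side whose Galerkin approximations, whenever they exist, diverge exponentially. Their pseudospectral approximations converge geometrically. Among truncations obtained by dilating a convex, downward closed set, we show that only boxes give convergence for all nonsingular multi-affine matrices. We illustrate the index with a $2\times2$ system and a convection–diffusion equation.

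## 1. Introduction

We consider linear systems whose matrix depends on several independent parameters. A standard way to approximate their solutions is the spectral, or stochastic, Galerkin method with polynomials of bounded total degree [8, 21]. For coercive problems, convergence follows from the Lax–Milgram lemma [1]. The method is also formulated for matrices that are merely invertible, and it is applied to nonsymmetric systems from fluid dynamics [6].

For one parameter, Constantine, Gleich, and Iaccarino [5] showed that the Galerkin and pseudospectral methods truncate the same infinite system at different stages, and they asked whether the difference matters. They argued that both methods converge at the same rate whenever $A(s)$ is nonsingular. The Galerkin half of that argument needs uniform invertibility of the Galerkin matrices, which does not follow from nonsingularity (section 6.1). With one parameter the omission affects only a nowhere dense set of problems. We show that with two parameters it affects open sets, and that an integer generically separates the good problems from the bad ones.

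Other failures of the method are known. Mugler and Starkloff [12] showed that it need not converge for diffusion coefficients without deterministic upper and lower bounds. Pulch and Augustin [14] studied Galerkin projections of stable dynamical systems that lose stability. In our setting the parameters are bounded, the problem is uniformly well posed, and the failure grows with the degree and survives perturbation.

Our tools come from Toeplitz operator theory. Testing finite sections by limit operators at the corners goes back to Gohberg and Feldman [9] and Kozak [10]; see [3, 15]. Douglas and Howe [7] developed the Fredholm theory of the quarter plane. Exponential ill-conditioning is known for scalar and block Toeplitz matrices [17, 2], and appending rows is a known remedy for unstable sections [11]. In physics, winding along an edge produces the second-order skin effect [13], and Sirker [19] relates corner modes to small singular values. These results do not say which indices occur for Galerkin matrices or what happens generically. The symbols here are real and even in each angle, so their determinants never wind, and only perturbations with the same symmetry are allowed.

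We state the problem in section 2 and the methods in section 3. Section 4 constructs the index and proves the main result, Theorem 4.7. Section 5 gives lower bounds on the error for every $d\ge2$, and section 6 contains two examples. Table 1 lists the notation. The letters $C,c$ denote positive constants independent of $n$.

*Table 1. Notation.*

| Notation | Meaning |
|---|---|
| $\langle\cdot\rangle$ | the integral against the weight |
| $(f,g)$, $\lVert f\rVert$ | the $L^2$ inner product and norm |
| $\lvert k\rvert$ | the $\ell^1$ norm of a multi-index |
| $s'$, $k'$ | $(s_2,\dots,s_d)$ and $(k_2,\dots,k_d)$ |
| $V_n$, $P_n$ | vector polynomials of total degree at most $n$, and the orthogonal projection onto them |
| $G_n(A)$ | the Galerkin matrix $P_nAP_n$ on $V_n$ |
| $X$, $Y$ | $G_n(s_1)$ and $G_n(s_2)$ |

## 2. Parameterized Matrix Equations

Let $\Gamma=[-1,1]^d$ carry the weight $w(s)=w_1(s_1)\cdots w_d(s_d)$, where each $w_i$ is a probability density that is positive almost everywhere. We seek the solution of

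$$A(s)x(s)=b(s),\qquad s\in\Gamma. \tag{2.1}$$

The $N\times N$ matrix $A$ and the vector $b$ are real on $\Gamma$ and analytic near it, and $\det A(s)\ne0$ on $\Gamma$. Hence $x$ is analytic near $\Gamma$.

To speak of generic problems, fix a product of open ellipses with foci $\pm1$. Let $\mathcal A$ be the set of such matrix functions $A$ that are bounded and analytic on this product, with the supremum norm there. Our openness statements also hold in the weaker supremum norm on $\Gamma$.

## 3. Spectral Methods

### 3.1. Orthogonal Polynomials

The orthonormal polynomials of each $w_i$ satisfy

$$t\pi_j(t)=\beta_{j+1}\pi_{j+1}(t)+\alpha_j\pi_j(t)+\beta_j\pi_{j-1}(t),$$

with $|\alpha_j|<1$ and $0<\beta_j\le1$ for $j\ge1$. Rakhmanov's theorem [16] states that

$$\alpha_j\to0,\qquad \beta_j\to\tfrac12. \tag{3.1}$$

We suppress the dependence on $i$ and write $\pi_k(s)=\prod_i\pi_{k_i}(s_i)$. A standard consequence of (3.1) is that, for each $\varepsilon>0$, we have $|\pi_k|\le C(1+\varepsilon)^{|k|}$ on some complex neighborhood of $\Gamma$.

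Multiplication by a polynomial of degree $r$ has bandwidth $r$ in this basis. Since polynomials approximate $A$ geometrically,

$$\|\langle A\pi_k\pi_l\rangle\|\le Ce^{-c|k-l|}. \tag{3.2}$$

### 3.2. Pseudospectral Methods

The pseudospectral approximation $x_{p,n}\in V_n$ is obtained by computing the coefficients $\langle x\pi_k\rangle$, $|k|\le n$, with the tensor Gauss rule that has $n+1$ points per parameter. These $\pi_k$ are orthonormal for the rule, so Bessel's inequality gives

$$\|x-x_{p,n}\|\le2\inf_{y\in V_n}\sup_\Gamma|x-y|.$$

Thus $x_{p,n}$ converges geometrically for every problem (2.1).

### 3.3. Spectral Galerkin

A Galerkin approximation is a solution $x_{g,n}\in V_n$ of

$$G_n(A)x_{g,n}=P_nb.$$

We call the method *stable* if $\liminf_n\sigma_{\min}(G_n(A))>0$. A stable method is quasi-optimal: $\|x-x_{g,n}\|\le C\|x-P_nx\|$ for large $n$. We call it *exponentially unstable* if $\sigma_{\min}(G_n(A))\le Ce^{-cn}$ for all $n$. The next lemma shows that exponential instability causes divergence in exact arithmetic.

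**Lemma 3.1.** *Let $M_n$ be real operators on $V_n$ with $\sigma_{\min}(M_n)\le Ce^{-cn}$, and let $1<\rho<e^c$. Put*

$$b=\sum_k\rho^{-|k|}\xi_k\pi_k, \tag{3.3}$$

*where the $\xi_k$ are independent standard Gaussian vectors. Almost surely $b$ is analytic near $\Gamma$ and, for all large $n$, every solution of $M_nu=P_nb$ satisfies $\|u\|\ge C^{-1}n^{-2}(e^c/\rho)^n$.*

*Proof.* Analyticity follows from the bound on $\pi_k$ in section 3.1. Choose real unit vectors $y_n\in V_n$ with $\|M_n^Ty_n\|\le Ce^{-cn}$. The Gaussian variable $(b,y_n)$ has standard deviation at least $\rho^{-n}$. By the Borel–Cantelli lemma, $|(b,y_n)|\ge n^{-2}\rho^{-n}$ for all large $n$. Finally, $(b,y_n)=(u,M_n^Ty_n)$. ∎

## 4. Connections Between Galerkin Matrices and Toeplitz Operators

### 4.1. Vertex Operators

We first describe the Galerkin matrix near the vertex $(n,0,\dots,0)$ of its index set. Let $z=e^{i\theta}$, and let $H$ be the $L^2$ space of $\mathbb C^N$-valued functions of $(\theta,s')$ for the measure $\frac{d\theta}{2\pi}\,w_2\cdots w_d\,ds'$. The functions $z^m\pi_{k'}(s')$, $m\in\mathbb Z$, times the coordinate vectors, form an orthonormal basis.

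Let $H_+$ be the closed span of the basis vectors with $m\ge|k'|$, and let $Q$ project onto it. Let $\chi_r$ project onto the basis vectors with $m\le r$; it has finite rank on $H_+$. Define

$$a(\theta,s')=A(\cos\theta,s'),\qquad W_1(A)=Qa|_{H_+}.$$

The *vertex operators* $W_2,\dots,W_d$ are defined likewise, with $s_i$ in the role of $s_1$.

For a given $n$, identify $\pi_k$ with $z^{n-k_1}\pi_{k'}$. Then $L^2(\Gamma)$ becomes $\chi_nH$, and $V_n$ becomes $\chi_nH_+$. For each fixed $\kappa<1$, the two multiplication operators satisfy

$$\|(A-a)\chi_{\kappa n}\|\to0. \tag{4.1}$$

For polynomial $A$ this follows from bandedness and (3.1). The general case follows by uniform approximation.

The next lemma adapts the local principle of [10, 15], allowing for extra equations.

**Lemma 4.1.** *At each vertex fix a finite, possibly empty, set of basis vectors outside $H_+$. Let $\widetilde W_i$ be $W_i(A)$ with the corresponding rows of $a$ appended. Let $\widetilde P_n$ project onto the span of $V_n$ and the polynomials identified with these vectors. If every $\widetilde W_i$ is bounded below, then*

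$$\|\widetilde P_nAy\|\ge c\|y\|\qquad\text{for all }y\in V_n\text{ and all large }n. \tag{4.2}$$

*Moreover, the Galerkin method is stable if and only if all $W_i(A)$ are invertible.*

*Proof.* For $t\in\mathbb R^d$ put $t_0=1-t_1-\dots-t_d$. Some $t_i$ is at least $1/(d+1)$. We can therefore choose Lipschitz functions $\psi_0,\dots,\psi_d$ with $\sum\psi_i^2=1$ and $\psi_i=0$ where $t_i\le1/(2d+2)$. Let $\Psi_i$ multiply the coefficient of $\pi_k$ by $\psi_i(k/n)$. It commutes with $P_n$ and $\widetilde P_n$, and $\|A\Psi_i-\Psi_iA\|\to0$ by (3.2).

For large $n$ and $y\in V_n$, we have $\|\widetilde P_nA\Psi_iy\|\ge c\|\Psi_iy\|$. For $i\ge1$ this follows from (4.1). For $i=0$ it follows from (3.2) and the boundedness of $A^{-1}$, because $\Psi_0y$ has degree at most $n-n/(2d+2)$. Hence

$$\|\widetilde P_nAy\|^2=\sum_i\|\Psi_i\widetilde P_nAy\|^2\ge(c^2-o(1))\|y\|^2.$$

With no extra rows, this shows that invertibility of all $W_i$ implies stability. Conversely, $G_n(A)$ and its transpose converge strongly to $W_i$ and $W_i^*$ under the $i$th identification. Stability bounds both limits below. ∎

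The following lemma uses the exponential weights of Combes and Thomas [4].

**Lemma 4.2.** *Let $M_n$ be operators on $V_n$ whose blocks satisfy the decay bound (3.2) uniformly in $n$. Let $W$ be a Fredholm operator on $H_+$ with nonzero index, and suppose $\|\chi(M_n-W)\chi\|\to0$, where $\chi=\chi_{3n/4}$. Then $\sigma_{\min}(M_n)\le Ce^{-cn}$.*

*Proof.* Passing to adjoints if necessary, assume $\operatorname{ind}W>0$. The operators $Z_n=W+\chi(M_n-W)\chi$ converge to $W$ in norm. For large $n$ they have positive index, so there are unit vectors $y_n\in\ker Z_n$. Since $W$ is Fredholm, there is also a fixed $L$ with

$$\|u\|\le C(\|Z_nu\|+\|\chi_Lu\|),\qquad u\in H_+. \tag{4.3}$$

The entries of $W$ are limits of entries of $M_n$, so the entries of $Z_n$ decay exponentially, uniformly in $n$. Let $E$ multiply the coefficient of $z^m$ by $e^{\delta\min(m,R)}$. Schur's test gives $\|EZ_nE^{-1}-Z_n\|\le C\delta$ for small $\delta$, uniformly in $n$ and $R$.

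Apply (4.3) to $u=Ey_n$ with a small fixed $\delta$. We obtain $\|Ey_n\|\le Ce^{\delta L}$. Letting $R\to\infty$ shows that $y_n'=\chi_{n/2}y_n\in V_n$ satisfies $\|y_n-y_n'\|\le Ce^{-\delta n/2}$.

Now $\chi M_ny_n'=\chi Z_n(y_n'-y_n)$ is exponentially small. So is $(I-\chi)M_ny_n'$, by the decay of the entries. ∎

### 4.2. The Index

Let $d=2$. For an angle $\varphi$, let $T_\varphi(A)$ be the block Toeplitz operator on the Hardy space $(H^2)^N$ with symbol

$$\theta\mapsto A(\cos\theta,\cos(\theta-\varphi)).$$

It describes the action of $G_n(A)$ on waves of frequency $\varphi$ along the edge $|k|=n$. The determinant of the symbol is real and nonzero, so $T_\varphi(A)$ is Fredholm of index zero [9]. We call $A$ *regular* if $T_\varphi(A)$ is invertible for every $\varphi$. This is an open condition.

Factor $A=A_0A_1\cdots A_r$ into real analytic factors, each of which is constant, or unit triangular, or satisfies $\sup_\Gamma\|A_q-I\|<1$. For large $r$ one may take

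$$A_0=A(0),\qquad A_q(s)=A\big(\tfrac{q-1}{r}s\big)^{-1}A\big(\tfrac qrs\big).$$

All $T_\varphi(A_q)$ and $W_i(A_q)$ are then invertible. For smooth symbols, $T(fg)-T(f)T(g)$ is a product of two Hilbert–Schmidt Hankel operators [3]. Therefore the Fredholm determinant

$$D(\varphi)=\det\Big[\big(T_\varphi(A_0)\cdots T_\varphi(A_r)\big)^{-1}T_\varphi(A)\Big]$$

exists and is continuous in $\varphi$. It has no zeros exactly when $A$ is regular.

**Definition 4.3.** The *index* $\nu(A)$ of a regular $A$ is the winding number of $D(\varphi)$, $0\le\varphi\le2\pi$, about the origin.

The weight does not enter this definition. Proposition 4.4 shows that the factorization does not affect it either.

We need one fact from quarter-plane theory [7, 3]. Let $\mathcal T$ be the $C^*$-algebra generated by the unilateral shift. Its symbol map onto the continuous functions on the circle has the compact operators $\mathcal K$ as kernel. An element $Z$ of $\mathcal T\otimes\mathcal T\otimes\mathbb C^{N\times N}$ has a *first* and a *second symbol*, obtained by applying this map to the first or second factor.

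Suppose the first symbol is $I$, and the second is an invertible family $I+K_\varphi$ with $K_\varphi$ continuous in trace norm. Then $Z$ is Fredholm and

$$\operatorname{ind}Z=-\operatorname{wind}\det(I+K_\varphi). \tag{4.4}$$

Indeed, $Z-I$ lies in $\mathcal K\otimes\mathcal T\otimes\mathbb C^{N\times N}$, so $Z$ is a compact perturbation of the Toeplitz operator with symbol $I+K_\varphi$. Replacing $K_\varphi$ by a large finite section reduces (4.4) to the index formula for block Toeplitz operators.

**Proposition 4.4.** *If $d=2$ and $A$ is regular, then $W_1(A)$ and $W_2(A)$ are Fredholm, with indices $-\nu(A)$ and $\nu(A)$.*

*Proof.* Label $z^m\pi_j$ by $(l,j)$ with $l=m-j$, so that $H_+$ corresponds to $l,j\ge0$. Multiplication by $z$ shifts $l$. Multiplication by $s_2$ sends $(l,j)$ to $(l-1,j+1)$, $(l,j)$, and $(l+1,j-1)$, with coefficients $\beta_{j+1}$, $\alpha_j$, and $\beta_j$.

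By (3.1) and polynomial approximation, $a$ is a Laurent operator in $l$ with a continuous symbol taking values in $\mathcal T\otimes\mathbb C^{N\times N}$. Hence $W_1(A)\in\mathcal T\otimes\mathcal T\otimes\mathbb C^{N\times N}$. Its first symbol is $a$, which is multiplicative in $A$. Replacing the shift in $j$ by $e^{i\varphi}$ turns $s_2$ into $\cos(\theta-\varphi)$, so its second symbol is $T_\varphi(A)$.

Formula (4.4), applied to $(W_1(A_0)\cdots W_1(A_r))^{-1}W_1(A)$, gives the first index. For $W_2$ the Toeplitz symbol is $A(\cos(\theta-\varphi),\cos\theta)$. A rotation of $\theta$ turns it into the symbol of $T_{-\varphi}(A)$, so the winding number changes sign. ∎

### 4.3. Generic Problems

We now show that regular matrices are dense and that generically the vertex operators have no kernel beyond what the index forces. A perturbation of $A$ changes $a$ only by an even function of $\theta$, and its first-order effect on a kernel may vanish. The next proof produces the missing odd functions at second order, using rapidly oscillating perturbations.

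**Lemma 4.5.** *Let $d\ge1$, and suppose $W_1(A)$ is Fredholm. There are real polynomial matrices $B$, arbitrarily small in the norm of $\mathcal A$, for which $W_1(A+B)$ is injective or surjective.*

*Proof.* Write $W=W_1(A)$, and suppose there are nonzero $u\in\ker W$ and $v\in\ker W^*$. Then $N\ge2$, since for $N=1$ the operator $W$ is definite. By induction, it suffices to lower $\dim\ker W$ by an arbitrarily small perturbation.

Let $R$ be the Moore–Penrose inverse of $W$, extended by zero to $H$. For small $t$, the kernel of $W_1(A+tB)$ is isomorphic to the kernel of a Schur complement mapping $\ker W$ to $\ker W^*$. Its entry at $(u,v)$ is

$$t(Bu,v)-t^2(BRBu,v)+O(t^3),$$

where $B$ stands for $B(\cos\theta,s')$. We are done unless

$$(Bu,v)=(BRBu,v)=0 \tag{4.5}$$

for all real polynomial $B$. Assume this. By density, (4.5) holds for all continuous real matrix functions that are even in $\theta$. Call these functions *admissible*.

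For $f\in H$ and $m\to\infty$, we have

$$Rz^{-m}f\to0,\qquad Rz^mf-z^ma^{-1}f\to0. \tag{4.6}$$

The first limit holds because $Qz^{-m}f\to0$. For the second, put $g_m=Qz^ma^{-1}f$. Then $g_m-z^ma^{-1}f\to0$ and $Wg_m-z^mf\to0$. Also $RWg_m-g_m\to0$, because $I-RW$ has finite rank on $H_+$ and $g_m\to0$ weakly.

Take admissible $C_1,C_2$ and put $F=C_1+i\sin\theta\,C_2$. With the bar denoting entrywise conjugation, the function

$$B_m=z^mF+z^{-m}\overline F=2C_1\cos m\theta-2C_2\sin\theta\sin m\theta$$

is admissible. By (4.6), $B_mRB_mu$ converges weakly to $\overline Fa^{-1}Fu$, so $(\overline Fa^{-1}Fu,v)=0$. The real part of $\overline Fa^{-1}F$ is admissible and contributes zero by (4.5). What remains is

$$\big(\sin\theta\,(C_1a^{-1}C_2-C_2a^{-1}C_1)u,\,v\big)=0.$$

Choose $C_1=faE_1$ and $C_2=aE_2$, where $f$ is an admissible scalar and $E_1,E_2$ are constant real matrices. Then the integrable function $v^*a[E_1,E_2]u$ annihilates $f\sin\theta$. By (4.5) it also annihilates $f$. These test functions span a dense set of continuous functions, so it vanishes almost everywhere.

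Commutators span the traceless matrices. Hence $uv^*a$ is a multiple of the identity almost everywhere. Its rank is at most one and $N\ge2$, so $uv^*=0$ almost everywhere.

However, a nonzero element of $H_+$ has the form $\sum_{m\ge0}z^mp_m(s')$ with polynomials $p_m$, not all zero. For almost every $s'$ it is a nonzero $H^2$ function, and is therefore nonzero for almost every $\theta$. Applying this to $u$ and $v$ gives a contradiction. ∎

For $d=1$ the vertex operator is a block Toeplitz operator of index zero. Lemmas 4.1 and 4.5 then show that the method is stable on an open and dense subset of $\mathcal A$, as stated in the introduction.

**Lemma 4.6.** *For $d=2$, the regular matrix functions are dense in $\mathcal A$.*

*Proof.* The operators $T_0(A)$ and $T_\pi(A)$ are the one-parameter vertex operators of $A(t,t)$ and $A(t,-t)$. By Lemma 4.5, two small perturbations depending only on $s_1$ make both invertible. Then $T_\varphi$ is invertible within some distance $\delta$ of $0$ and $\pi$, and remains so under further small perturbations. Since $T_{-\varphi}$ is the entrywise conjugate of $T_\varphi$, it suffices to treat $\varphi\in[\delta,\pi-\delta]$.

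For such $\varphi$, take nonzero $u\in\ker T_\varphi(A)$ and $v\in\ker T_\varphi(A)^*$. We claim that

$$B\mapsto(T_\varphi(B)u,v) \tag{4.7}$$

maps the real polynomial matrices onto $\mathbb C$. Otherwise, after multiplying $u$ by a unimodular constant, all its values are real. The curve $\theta\mapsto(\cos\theta,\cos(\theta-\varphi))$ is an embedded ellipse, so polynomials restrict to a dense set of continuous functions on it. It follows that $uv^*$ is real almost everywhere.

Since $v\ne0$ almost everywhere, $u$ is pointwise a complex multiple of a real vector. Put $r=A(\cos\theta,\cos(\theta-\varphi))u$. Then $\overline r\,u^T$ is real. But $r$ is orthogonal to $(H^2)^N$, so the entries of $\overline r\,u^T$ belong to $H^1$ and have mean zero. Real functions of this kind vanish. As $A$ is nonsingular, this forces $u=0$, which proves the claim.

Next, there is an integer $p$ such that (4.7) is already onto for $\deg B\le p$, for all these $\varphi$, all matrices within $1/p$ of $A$ on $\Gamma$, and all their nonzero kernel and cokernel vectors. If not, take counterexamples with $p\to\infty$ and unit vectors $u_p,v_p$, normalized so that the values are real. Along a subsequence the angles converge. Since the limiting Toeplitz operator is Fredholm, $u_p$ and $v_p$ converge in norm along a further subsequence. Their limits contradict the claim.

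Let $\Sigma_r$, $r\ge1$, be the set of pairs $(B,\varphi)$ with $B$ small, $\deg B\le p$, and $\dim\ker T_\varphi(A+B)=r$. Near any of its points, $\Sigma_r$ is the zero set of a smooth $r\times r$ Schur complement. The derivative in $B$ of one entry has the form (4.7), so that entry is a submersion to $\mathbb C$.

Thus $\bigcup_r\Sigma_r$ is covered by countably many submanifolds of real codimension two. Its projection along the single variable $\varphi$ has measure zero, and $A+B$ is regular for almost every small $B$ of degree at most $p$. ∎

These lemmas combine to give the main theorem.

**Theorem 4.7 (Index Theorem).** *Let $d=2$, with any weight as in section 2. There is an open and dense set $\mathcal G\subset\mathcal A$ of regular matrix functions such that the total-degree Galerkin method has the following properties.*

1. *If $A\in\mathcal G$ and $\nu(A)=0$, the method is stable, and hence quasi-optimal for every $b$.*
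2. *If $A$ is any regular matrix function with $\nu(A)\ne0$, the method is exponentially unstable. In particular, Lemma 3.1 applies.*
3. *If $A\in\mathcal G$, one can append $|\nu(A)|$ test functions so that (4.2) holds. The minimizer of $\|\widetilde P_n(Ay-b)\|$ over $y\in V_n$ is then quasi-optimal. No choice of fewer test functions, even depending on $n$, gives (4.2).*

*The index is locally constant. For every $N\ge2$, the cases $\nu=0$ and $\nu\ne0$ both occur on nonempty open sets.*

*Proof.* Let $\mathcal G$ consist of the regular $A$ for which each of $W_1(A)$, $W_2(A)$ is injective or surjective. It is open, because these operators are Fredholm. It is dense by Lemma 4.6, followed by Lemma 4.5 at each vertex.

If $A\in\mathcal G$ and $\nu=0$, both vertex operators are invertible, and Lemma 4.1 gives part 1. Part 2 follows from Proposition 4.4 and Lemma 4.2, whose hypotheses are supplied by (3.2) and (4.1).

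For part 3, one vertex operator is injective, and the other, $W$, has a kernel of dimension $|\nu|$. For nonzero $u\in\ker W$, the function $au$ is nonzero and orthogonal to $H_+$. We can therefore choose $|\nu|$ coordinates of $au$ outside $H_+$ that separate the points of $\ker W$. Appending these rows makes $W$ bounded below, and Lemma 4.1 gives (4.2). The minimizer $\tilde x_n$ satisfies

$$c\|\tilde x_n-P_nx\|\le\|\widetilde P_nA(\tilde x_n-P_nx)\|\le2\|A(x-P_nx)\|.$$

Conversely, $\chi_{n/2}\ker W$ has dimension $|\nu|$ for large $n$, and the norm of $G_n(A)$ on it tends to zero by (4.1). Fewer than $|\nu|$ additional linear functionals have a common unit null vector in this space, so (4.2) fails.

Local constancy follows from Proposition 4.4. The identity matrix has index zero. The matrix in section 6.1 with $|K|>4$, padded with an identity block, has index one. ∎

## 5. Error Estimates

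Lemma 3.1 requires a right hand side that depends on the parameters. We now show that divergence also occurs for constant right hand sides, in every dimension $d\ge2$.

For the uniform weight, $\alpha_j=0$ and $\beta_j^2=j^2/(4j^2-1)$. Put $\rho(t)=t+\sqrt{t^2-1}$ and $q_m(t)=\langle\pi_m(s_1)/(t-s_1)\rangle$. Orthogonality gives $q_m(t)\pi_m(t)=\langle\pi_m^2/(t-s_1)\rangle$. By the Laplace–Heine formula [20, Theorem 8.21.1], $\pi_m(t)/\rho(t)^m$ converges locally uniformly off $[-1,1]$ to a nonzero limit. The analytic functions $\rho(t)^mq_m(t)$ are therefore uniformly bounded and equicontinuous near each $t>1$, and bounded below at that point.

**Theorem 5.1 (Robust Divergence).** *Let $d\ge2$, with the uniform weight. There is a nonempty open set of data $(\mathbf A_0,\dots,\mathbf A_d,\mathbf b)\in(\mathbb R^{6\times6})^{d+1}\times\mathbb R^6$ such that $A(s)=\mathbf A_0+\sum_is_i\mathbf A_i$ is nonsingular on $\Gamma$ and, for all large $n$, every total-degree Galerkin approximation of $A(s)x(s)=\mathbf b$ satisfies*

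$$\|x-x_{g,n}\|\ge1.1^n.$$

*For almost all data in this set, every $G_n(A)$ is nonsingular.*

*Proof.* The set will be a small neighborhood of the system $A^\circ x^\circ=\mathbf b^\circ$ given by

$$
\begin{aligned}
(\tfrac{13}{12}-s_1)x_0&=1, &\qquad x_1-x_0-12(s_1x_4-s_2x_5)&=0,\\
x_2-s_1x_1&=0, & x_3-s_2x_2&=0,\\
x_4-s_2x_3&=0, & x_5-s_1x_3&=0.
\end{aligned}
$$

Its determinant is $13/12-s_1$. Let the data differ from these by at most $\varepsilon$. We construct $y\in V_n$ for which $G_n(A)^Ty$ is very small, and test the Galerkin equations against it.

*Step 1: the unperturbed adjoint.* The six components of $G_n(A^\circ)^Ty$ are

$$(\tfrac{13}{12}-X)y_0-y_1,\quad y_1-Xy_2,\quad y_2-Yy_3,\quad y_3-Yy_4-Xy_5,\quad y_4-12Xy_1,\quad y_5+12Yy_1. \tag{5.1}$$

Eliminating $y_2,\dots,y_5$ leaves the operator $M=I+12XY[X,Y]$ acting on $y_1$.

Fix $k_3,\dots,k_d$ and put $p=n-k_3-\dots-k_d$. For $0\le j\le p$, let $e_j$ be the basis polynomial with $(k_1,k_2)=(p-j,j)$. Define $Se_0=0$ and

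$$Se_j=\tau_je_{j-1},\qquad\tau_j=\beta_j\beta_{p+1-j},\qquad 1\le j\le p. \tag{5.2}$$

The recurrence shows that $XYe_j-Se_j$ and $YXe_j-S^Te_j$ are equal and have degree below $n$. Also, $[X,Y]$ vanishes on polynomials of degree below $n$. Thus $M$ fixes those polynomials, and its diagonal block in degree $n$ is $I+12S(S-S^T)$. For coefficients $\eta_j$, the equations of this block with $j\le p-2$ read

$$(1-12\tau_{j+1}^2)\eta_j+12\tau_{j+1}\tau_{j+2}\eta_{j+2}=g_j. \tag{5.3}$$

The block is triangular. We have $12\tau_j^2>1$ if $j=1$ or $j=p$, and $12\tau_j^2\le12(4/15)^2<1$ otherwise. Hence $G_n(A^\circ)$ is nonsingular. Each $\det G_n(A)$ is therefore a nonzero polynomial in the data, which proves the last assertion of the theorem.

*Step 2: a right inverse after deleting rows.* Let $\|y\|_*$ be the $\ell^2$ norm of the coefficients of $y$ weighted by $1.7^{|k'|}$. Multiplication by each $s_i$ is bounded in this norm. So is $(13/12-X)^{-1}$, uniformly in $n$, because $X$ commutes with the weights.

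Let $\Theta$ set to zero the coefficients with $|k|=n$ and $k_1\le1$ in the second component of (5.1). These are exactly the equations omitted from (5.3). For $p\ge2$ we have $3/4<12\tau_j^2\le16/15$. Solving (5.3) with $\eta_0=\eta_1=0$ therefore gives

$$|\eta_{j+2}|\le\tfrac13|\eta_j|+\tfrac43|g_j|.$$

Since $1.7^2<3$, this solution is uniformly bounded in the weighted norm in terms of $g$. For $p\le1$ set $\eta=0$. The lower coefficients of $y_1$ and the other five components follow by substitution. We obtain a right inverse $R_n$ of $\Theta G_n(A^\circ)^T$, defined on the range of $\Theta$, with $\|R_n\|_*\le C$.

*Step 3: the test vector.* Put

$$y_1^\circ=\pi_n(s_1)+4\beta_n\beta_{n-1}\pi_{n-2}(s_1),$$

and define the rest of $y^\circ$ by making all components of (5.1) except the second vanish. Then $\|y^\circ\|_*\le C$. Since $\beta_1^2=1/3$, the second component is

$$My_1^\circ=(1-4\beta_n^2)\pi_n(s_1)=-\frac{\pi_n(s_1)}{4n^2-1}. \tag{5.4}$$

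For small $\varepsilon$, a Neumann series turns $R_n$ into a uniformly bounded right inverse of $\Theta G_n(A)^T$. Correcting $y^\circ$ with it gives $y\in V_n$ such that

$$\Theta G_n(A)^Ty=0,\qquad\|y-y^\circ\|_*\le C(\varepsilon+n^{-2}).$$

The deleted rows have $|k'|\ge n-1$, and $\|G_n(A)^Ty\|_*\le C$. Consequently

$$\|G_n(A)^Ty\|\le C\,1.7^{-n}. \tag{5.5}$$

Put $\zeta=(I-P_n)A^Ty$, and define $\zeta^\circ$ from $A^\circ,y^\circ$ in the same way. Any Galerkin approximation satisfies $(G_n(A)^Ty,x_{g,n})=(y,\mathbf b)=(A^Ty,x)$. Therefore

$$(G_n(A)^Ty,\;x_{g,n}-x)=(\zeta,x). \tag{5.6}$$

*Step 4: a lower bound for $(\zeta,x)$.* For each real $s'$, Rouché's theorem shows that $\det A$ has exactly one zero $t(s')$ in $|s_1|\le2$. This zero is real and equals $13/12+O(\varepsilon)$. Thus $A$ is nonsingular on $\Gamma$, and

$$x(s)=\frac{r(s')}{t(s')-s_1}+h(s),$$

where $h$ is analytic in $s_1$ on that disc. Both $r$ and $h$ converge uniformly to their unperturbed values as $\varepsilon\to0$.

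Write $\rho=\rho(t(s'))$. Since $\rho(13/12)=3/2$, we may assume $\rho\le1.51$. Define

$$\hat x_m(s')=\rho^m\int_{-1}^1x\,\pi_m(s_1)\,\frac{ds_1}{2}.$$

The Legendre coefficients of $h$ in $s_1$ are $O(3^{-m})$. Together with the equicontinuity of $\rho^mq_m$, this shows that $\hat x_m$ is bounded and tends to $\hat x_m^\circ$ as $\varepsilon\to0$, uniformly in $m$ and $s'$.

Because $A$ is affine, $\zeta$ involves only indices with $|k|=n+1$. Call its coefficients $\zeta_{k'}$. Then

$$\Xi(s'):=\rho^n\int_{-1}^1\zeta^Tx\,\frac{ds_1}{2}=\sum_{|k'|\le n+1}\zeta_{k'}^T\,\hat x_{n+1-|k'|}(s')\,\rho^{|k'|-1}\pi_{k'}(s').$$

We have $\|\zeta^\circ\|_*\le C$ and $\|\zeta-\zeta^\circ\|_*\le C(\varepsilon+n^{-2})$. The polynomials $\pi_{k'}$ grow at most polynomially in $|k'|$ on the cube, and $1.51<1.7$. Hence $\Xi-\Xi^\circ$ is uniformly small when $\varepsilon$ is small and $n$ is large.

For the unperturbed system, (5.4) gives $(\zeta^\circ)^Tx^\circ=y_0^\circ+\pi_n(s_1)x_1^\circ/(4n^2-1)$, where $x_1^\circ=1/(13/12-s_1)$. Both terms depend only on $s_1$, and the second has positive integral. The matrix $(13/12-X)^{-1}$ has nonnegative entries, so the recurrence yields

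$$\langle y_0^\circ\rangle\ge\big\langle(\tfrac{13}{12}-X)^{-1}\pi_n\big\rangle=\frac{1}{\beta_{n+1}\pi_{n+1}(13/12)}\ge c\,(3/2)^{-n}.$$

Thus $\Xi^\circ\ge c$, and $\Xi\ge c/2$ for small $\varepsilon$ and large $n$. Integrating in $s'$ gives $(\zeta,x)\ge c\,1.51^{-n}$. By (5.5) and (5.6), the error is at least $c(1.7/1.51)^n$, which exceeds $1.1^n$ for large $n$. ∎

One may hope to avoid divergence by changing the shape of the truncation. Call $A$ *multi-affine* if it has degree at most one in each parameter. For one parameter, this is the class in which the Galerkin and pseudospectral matrices coincide [5, Corollary 4.3].

**Theorem 5.2 (Convex Truncations).** *Take any weight as in section 2. Let $\Omega\subset[0,\infty)^d$ be compact, convex, and downward closed, with nonempty interior. Replace $V_n$ by the span of the $\pi_k$ with $k\in n\Omega$.*

*If $\Omega$ is a box, the Galerkin method is stable for every nonsingular multi-affine $A$. Otherwise there are a nonsingular multi-affine $A$, of some size, and a constant $b$ such that every $G_n(A)$ is nonsingular and $\|x_{g,n}\|\ge2^n$ for large $n$.*

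*Proof.* For a box, $G_n(A)$ is $A$ evaluated at the commuting truncated Jacobi matrices. As in [5], it is orthogonally similar to the direct sum of the values of $A$ on the tensor Gauss grid. This gives stability.

Suppose $\Omega$ is not a box. A convex body is the intersection of its supporting half-spaces at smooth boundary points [18, Theorem 18.8]. Some smooth point therefore has a normal that is not parallel to an axis. Its coordinates are positive, and by downward closure its normal is nonnegative. We may assume that the first two components of the normal are positive.

Locally the boundary is a concave graph $t_1=f(t_2,\dots,t_d)$. Either $\partial_2f=-1$ at all nearby points of differentiability, or we can move the point and, if needed, exchange $t_1,t_2$ to obtain $\partial_2f<-1$ there. In both cases $1\le-\partial_2f\le q$ almost everywhere in some neighborhood, for an integer $q$.

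For large $n$, we can thus fix $k_3,\dots,k_d$ and find at least $cn$ consecutive values of $k_2$ such that lowering $k_2$ by one raises the largest admissible $k_1$ by between $1$ and $q$. These extreme indices form a staircase.

Let $\beta>0$ be the infimum of all the coefficients $\beta_j$, and put

$$Z=(2+X)^q\big(G_n(s_1s_2)-YX\big)=(2+X)^qP_ns_2(I-P_n)s_1P_n.$$

This matrix has nonnegative entries and lowers $k_2$ by one, so it is nilpotent. Its entry from each staircase index to the next is at least $\beta^{q+2}$.

With $g_0=1$ and $K>0$, consider the multi-affine system

$$
\begin{gathered}
(2-s_i)g_i=g_{i-1}\quad(1\le i\le d),\qquad v=s_1u,\qquad h_0=s_1s_2u-s_2v,\\
h_i=(2+s_1)h_{i-1}\quad(1\le i\le q),\qquad u=g_d+Kh_q.
\end{gathered}
$$

Pointwise these equations force $h_0=0$, so the system is nonsingular. Its Galerkin equations have a unique solution, with $u=\sum_{r\ge0}K^rZ^rg_d$.

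The expansion $(2-G_n(s_i))^{-1}=\sum_r3^{-r-1}(1+G_n(s_i))^r$ has nonnegative terms. It shows that each coefficient of the Galerkin component $g_d$ is at least $3^{-d}(\beta/3)^{|k|}$, and here $|k|\le Cn$. Following the staircase, we find for large $K$ that some coefficient of $u$ is at least

$$3^{-d}(\beta/3)^{Cn}(K\beta^{q+2})^{cn}.$$

A sufficiently large $K$ gives the result. ∎

## 6. Examples

Both examples can be analyzed exactly. The first exhibits the threshold at which the index changes. The second is a scalar differential equation that satisfies the maximum principle.

### 6.1. A Product of Two Shears

Consider

$$A(s)=\begin{bmatrix}1&Ks_1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\s_2&1\end{bmatrix},\qquad b(s)=\begin{bmatrix}1/(t-s_1)\\0\end{bmatrix},\qquad t>1.$$

Let $\Pi$ project $H^2$ onto the constants. Direct multiplication gives

$$T_\varphi(s_1s_2)-T_\varphi(s_1)T_\varphi(s_2)=\tfrac14e^{i\varphi}\Pi. \tag{6.1}$$

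With the displayed factorization, $D(\varphi)=1+Ke^{i\varphi}/4$. Hence $\nu=0$ for $|K|<4$ and $\nu=1$ for $|K|>4$.

Take the uniform weight. Eliminating the second unknown from the Galerkin system leaves $I+KS^T$, with $S$ as in (5.2) for $p=n$ and zero in lower degrees. Thus $\det A(s)=\det G_n(A)=1$ for all $s$ and $n$. The first component of $x_{g,n}$ is

$$P_n\frac1{t-s_1}+q_n(t)\sum_{j=1}^n(-K)^j\tau_1\cdots\tau_j\,\pi_{n-j}(s_1)\pi_j(s_2).$$

Since $\prod_j2\beta_j$ converges, $\tau_1\cdots\tau_j$ is comparable to $4^{-j}$. It follows that

$$\lim_{n\to\infty}\|x-x_{g,n}\|^{1/n}=\frac{\max(1,|K|/4)}{\rho(t)}.$$

For $t=5/4$ and $K=16$, the best approximation error is of order $2^{-n}$, while the Galerkin error is of order $2^n$.

The one-parameter matrix obtained by setting $s_2=s_1$ has $\det G_n(A)=1+K\beta_{n+1}^2$. For the weight proportional to $\sqrt{1-s_1^2}$ and $K=-4$, every Galerkin matrix is singular. So the solvability assertion in [5, section 3.5] needs an additional hypothesis.

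### 6.2. A Convection–Diffusion Equation

Consider the boundary value problem

$$-u''+\big(\gamma_0(t)+s_1\gamma_1(t)+s_2\gamma_2(t)\big)u'=0,\qquad u(0)=0,\quad u(1)=g(s), \tag{6.2}$$

where primes denote derivatives in $t\in[0,1]$. For every $s$ it has a unique solution, and $|u|\le|g(s)|$. We apply the total-degree Galerkin method in $s$ and leave $t$ continuous:

$$U_n''=(\gamma_0+\gamma_1X+\gamma_2Y)U_n',\qquad U_n(0)=0,\quad U_n(1)=P_ng.$$

**Proposition 6.1.** *Let $d=2$, with any weight as in section 2. There is a nonempty open set of $(\gamma_0,\gamma_1,\gamma_2)\in L^1(0,1)^3$ with the following property. If $g$ is drawn from (3.3) with $\rho>1$ sufficiently close to $1$, then almost surely, for all large $n$, every Galerkin solution satisfies $\int_0^1\|U_n(t)\|^2dt\ge e^{cn}$.*

*Proof.* For any self-adjoint contractions $X,Y$, let

$$\Phi'=(\gamma_0+\gamma_1X+\gamma_2Y)\Phi,\qquad\Phi(0)=I,\qquad F(X,Y)=\int_0^1\Phi(t)\,dt.$$

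The Galerkin problem is equivalent to $F(X,Y)U_n'(0)=P_ng$. Picard iteration expands $F$ in words in $X,Y$, and the terms of degree $r$ have total norm at most $C^{r+1}/r!$. Moreover, $F$ depends continuously on $\gamma\in L^1$, uniformly in $X,Y$.

We first show that $F$ can approximate, uniformly in $X,Y$, the expression

$$F_*=\lambda e^{4\pi[X,Y]}+\cosh\big(\varepsilon(X+Y)\big),\qquad\lambda=1+\varepsilon^2/4.$$

Short pulses of $\gamma$ move $\Phi$ between any two finite products of exponentials of real affine expressions in $X,Y$. The products $(e^{hX}e^{hY}e^{-hX}e^{-hY})^m$ with $mh^2=4\pi$ converge uniformly to $e^{4\pi[X,Y]}$. Between pulses set $\gamma=0$, and hold $\Phi$ for nearly a third of the interval near each of $3\lambda e^{4\pi[X,Y]}$ and $\frac32e^{\pm\varepsilon(X+Y)}$. This gives the approximation.

Now evaluate $F_*$ at $X=W_1(s_1)$ and $Y=W_1(s_2)$. The first symbol of $[X,Y]$ is zero. By (6.1) and its adjoint, the second is $-\frac i2\sin\varphi\,\Pi$. The operator $L=\lambda+\cosh(\varepsilon(X+Y))$ is positive definite; call its second symbol $L_\varphi$. Then $L^{-1}F_*$ has first symbol $I$ and second symbol

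$$I+\lambda(e^{-2\pi i\sin\varphi}-1)L_\varphi^{-1}\Pi.$$

Let $\ell(\varphi)=(L_\varphi^{-1}1,1)>0$. Since $\|T_\varphi(s_1+s_2)1\|^2=(1+\cos\varphi)/2$, we have $1/\ell=2\lambda+\mu$, where $\mu(\varphi)=\frac{\varepsilon^2}{4}\cos\varphi+O(\varepsilon^4)$ is real. The determinant of the second symbol is

$$\ell(\varphi)\big[\lambda(1+e^{-2\pi i\sin\varphi})+\mu(\varphi)\big].$$

Fix a small $\varepsilon>0$. The bracket is real only when $2\sin\varphi$ is an integer. It is positive when $\sin\varphi$ is an integer, and it has the sign of $\cos\varphi$ when $\sin\varphi=\pm1/2$. So it never vanishes, and it meets the negative axis exactly at $\varphi=5\pi/6$ and $7\pi/6$. At both points its imaginary part has derivative $2\pi\lambda\cos\varphi<0$. Its winding number is therefore $2$.

By (4.4), $F_*$ has index $-2$. The same holds for $F(W_1(s_1),W_1(s_2))$ on a nonempty open set of coefficients $\gamma$. The expansion in words, with bandedness and (3.1), verifies the hypotheses of Lemma 4.2 for $M_n=F(G_n(s_1),G_n(s_2))$. Lemma 3.1 then shows that $\|U_n'(0)\|$ grows exponentially.

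Finally, $\|\Phi(t)-I\|\le1/2$ on an interval $[0,t_0]$ independent of $n$. On this interval $\|U_n(t)\|\ge t\|U_n'(0)\|/2$, which proves the bound. ∎

Since the set is open in $L^1$, it contains smooth velocity fields.

## 7. Summary and Conclusions

The stage at which the infinite system is truncated can decide between geometric convergence and exponential divergence. The pseudospectral method converges for every nonsingular analytic problem. For two independent parameters, the total-degree Galerkin method is generically quasi-optimal when $\nu(A)=0$, and it is exponentially unstable when $\nu(A)\ne0$. Generically the index also counts the equations needed to repair the method, and this count does not grow with the degree.

With two or more uniform parameters, divergence occurs on an open set of affine problems with constant right hand side. Among dilated convex truncations, only boxes are safe for all nonsingular multi-affine problems, and for boxes the Galerkin matrix is the pseudospectral one.

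We have proved the generic classification only for $d\le2$. For $d\ge3$, Lemma 4.1 still characterizes stability, but the analogue of $D$ depends on several angles, so the codimension argument of Lemma 4.6 no longer removes its zeros. Our genericity results also allow arbitrary real perturbations of $A$, and they do not classify structured families such as symmetric indefinite matrices.
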